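\documentclass[10pt]{article}
\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\pn}[1]{\|#1\|_{\Pi}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Recovery for Single Community Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Community Search algorithm of Ray, Sanghavi and Shakkottai extracts one community of a stochastic block model, given node weights that favor it. We give a short proof of their main theorem, that the algorithm misclassifies a vanishing fraction of nodes. An identity removes the whitening matrices from the problem, and one resolvent estimate, used twice, then does all of the perturbation analysis.

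The printed theorem omits a lower bound on the relative weight gap that its proof uses. We show that the statement is false without such a bound, and we prove it under a weaker bound than the original proof needs. Our argument also covers a growing number of communities, where one of the original estimates fails.
\end{abstract}

\section{Introduction}

\citet{RSS} study how to find one prescribed community of a graph from noisy side information, encoded as node weights. Their algorithm whitens a weighted second moment matrix, takes a leading singular vector, undoes the whitening and thresholds the result. Their Theorem~1 asserts that this recovers the target up to an $o(1)$ fraction of errors.

The original proof follows the error through each of these operations. Whitening matrices are determined only up to rotation, so it must also construct population versions aligned with the empirical ones. However, the output does not depend on these rotations. We write it in terms of truncated pseudoinverses, and the matrix to be analyzed turns out to be close to one whose eigenvectors are the community indicators themselves.

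{\bf The contributions} of this note are the following.
\begin{itemize}
\item[(i)] We prove the recovery theorem for the unmodified algorithm (Theorem~\ref{thm:main}). The only outside tools are the inequalities of Weyl and Chebyshev and the matrix Bernstein inequality.
\item[(ii)] The proof gives an error rate, and it uses only the size of the weights and their average over each community (Theorem~\ref{thm:rate}).
\item[(iii)] We identify a hypothesis that the original proof uses without stating it, and we show that it cannot be dropped (Proposition~\ref{prop:counter}).
\end{itemize}

\subsection{Related work}

{\bf Whitening and the method of moments:} The algorithm and the theorem are due to \citet{RSS}, and we know of no other proof. Their whitening estimates follow \citet{HK}, and \citet{RNSS} analyze the corresponding method for mixture models. Our last step counts misclassified nodes from a Euclidean error bound, as is done in \citep{RSS} following \citet{AGHK}.

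{\bf Spectral perturbation:} Integrating the resolvent around a circle is classical \citep{Kato}. Bounds on eigenvectors that are finer than Euclidean ones have been obtained by leave-one-out arguments \citep{AFWZ}, by Neumann series \citep{EBW} and, for block models with many communities, by polynomial approximation \citep{MZ}. We borrow the leave-one-out idea and leave out the whole target community.

{\bf Commutator norms:} Adding the norm of a commutator to the operator norm is a standard way to build a Banach algebra that behaves well under inversion; see \citet{BR} and \citet[Section~3.1]{GK}. We use such a norm so that the leave-out argument has to be made only once, for the noise matrix.

\section{Settings and Algorithm}\label{sec:setting}

{\bf Stochastic Block Model:} The $n$ nodes are divided into communities $V_1,\dots,V_k$, where $k\ge2$ and $|V_i|=\alpha_in$. Edges appear independently, with probability $p$ inside a community and $q$ across communities, where $0<q<p<1$. Let $X$ be the adjacency matrix. Put $M_{jl}=p$ if $j$ and $l$ share a community (including $j=l$) and $M_{jl}=q$ otherwise, and let $E=X-M$. All parameters may depend on $n$, and ``with high probability'' means with probability $1-o(1)$. With $\amin,\amax$ the smallest and largest $\alpha_i$, set
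\[
\epsilon=\sqrt{np\log n},\qquad \sigma=n\amin(p-q),\qquad \delta=\frac{\epsilon}{\sigma},\qquad \kappa=\frac{\amax\,p}{\amin(p-q)}\ge1 .
\]

{\bf Target community and side information:} The target is $V_1$. Node $j$ has a random weight $w_j>0$, whose mean is $\omega_i$ when $j\in V_i$. We take the weights to be independent of the edges. This is implicit in \citep{RSS}, both in the formula for $\Ex\hat B$ in Appendix~A.1 and in the construction of weights in Appendix~A.3. Remark~\ref{rem:dep} treats dependent weights.

\subsection{Algorithm}

Community Search first divides the nodes into parts $P_1,\dots,P_4$, independently of the data. We allow either independent uniform assignments or a uniformly random division into equal parts. Write $X_{st}$ for the block of $X$ with rows in $P_s$ and columns in $P_t$, padded with zeros to size $n\times n$, and define $M_{st},E_{st}$ likewise. Let $\one$ be the all-ones vector. One round, with threshold $\tau$, runs as follows.
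\begin{enumerate}
\item Form $\hat A_s=X_{s3}/\sqrt{|P_3|}$ for $s=1,2$, \ $\hat m=X_{11}\one/|P_1|$, \ and $\hat B=X_{14}\diag(w)X_{24}^T/|P_4|$.
\item Let $U_sD_sY_s^T$ be the rank-$k$ SVD of $\hat A_s$, and put $W_s=U_sD_s^{-1}$.
\item Let $u$ be a leading left singular vector of $W_1^T\hat BW_2$. Put $z=U_1D_1u$, \ $a=u^TW_1^T\hat m$ \ and $\hat\mu=z/a$.
\item Select the nodes $j\in P_1$ with $\hat\mu_j>\tau$.
\end{enumerate}
Four rounds are run with the parts rotated, and the output $\hat V_1$ is the set of selected nodes.

{\bf Removing the whitening matrices:} Let $X_{s3}^\dagger=Y_sW_s^T/\sqrt{|P_3|}$. This is the pseudoinverse of the rank-$k$ truncation of $X_{s3}$. Define
\[
T_{st}=X_{s3}^\dagger X_{st},\qquad K=T_{14}\diag(w)T_{24}^T=\frac{|P_4|}{|P_3|}\,Y_1\,(W_1^T\hat BW_2)\,Y_2^T .
\]
The columns of $Y_s$ are orthonormal and supported on $P_3$. Hence $g=Y_1u$ is a leading unit eigenvector of $KK^T$, supported on $P_3$, and
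\begin{equation}\label{eq:za}
z=\frac{X_{13}\,g}{\sqrt{|P_3|}},\qquad a=\frac{\sqrt{|P_3|}}{|P_1|}\;g^TT_{11}\one .
\end{equation}

{\bf Intuition behind the proof:} Without noise, $p$ and $q$ cancel from $T_{st}$. What remains is the map that spreads the mass on each $V_i\cap P_t$ evenly over $V_i\cap P_3$. The indicators of the sets $V_i\cap P_3$ are then eigenvectors of $K$, with eigenvalues close to the average weights. So $g$ should be close to the normalized indicator $h$ of $V_1\cap P_3$.

One point needs care. The output depends on sums such as $g^T\one$. A Euclidean error $\eta$ in $g$ can change this sum by $\eta\sqrt n$, while $h^T\one$ is only of order $\sqrt{\alpha_1n}$. We therefore measure errors in a norm that gains a factor $\sqrt{\amax}$ on such sums.

\section{Main Result}

\subsection{Recovery using biased weights}

Let $\Delta=\omega_1-\max_{i\ne1}\omega_i$ and, as in Lemma~10 of \citep{RSS}, let $\gamma_2=\max_i\max_{j\in V_i}|w_j-\omega_i|$. In our notation the conditions of that paper read as follows.
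\begin{itemize}
\item {\em (A1) Average weight bias:} $\Delta>0$.
\item {\em (A2) Weight concentration:} For some $\xi\to\infty$ with $\xi=o(\sqrt{\log n})$, with high probability
\[
\frac{\gamma_2}{\Delta}=O\left(\min\left\{\frac1{\kappa^4\xi},\ \frac{\sqrt{\log n}}{\kappa^4\delta\,\xi}-1\right\}\right).
\]
\item {\em (A3) $p,q$ separation:} $(p-q)^2/p^{3/2}=\tilde\Omega\big(\amax/(\amin^2\sqrt n)\big)$. The original proof needs the hidden factor to grow faster than $\sqrt{\log n}$, and then this condition says exactly that $\kappa\delta\to0$.
\end{itemize}
The original proof also relies on a fourth condition.
\begin{itemize}
\item {\em (A4) Relative weight gap:} $\kappa\delta\,\omega_1/\Delta\to0$.
\end{itemize}
Indeed, the bound on $\|\hat R-R\|$ that it draws from its Lemma~10 requires $\kappa^4\delta\,\omega_1/\Delta=O(1/\xi)$, which implies (A4). If $\Delta$ is at least a constant fraction of $\omega_1$, then (A4) is the same as (A3).

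\begin{theorem}[Theorem 1 of \citealp{RSS}, with (A4) made explicit]\label{thm:main}
Under (A1)--(A4), Community Search satisfies $|\hat V_1\triangle V_1|=o(|V_1|)$ with high probability. This holds for $\tau=(p+q)/2$, and also for the threshold $\tau=\sqrt{\alpha_1}(p+q)/(2|a|)$ used in the original proof.
\end{theorem}

We obtain it from a quantitative statement about fixed weights.

\begin{theorem}[Error rate]\label{thm:rate}
Let the weights be nonrandom numbers in $[0,1]$, with average $\bar w_i$ over $V_i$. Suppose that $\bar w_1-\bar w_i\ge\beta>0$ for all $i\ne1$. Put $\eta=\delta/\beta$ and assume $\kappa\eta\to0$. Then, for either threshold in Theorem~\ref{thm:main}, with high probability
\[
\frac{|\hat V_1\triangle V_1|}{|V_1|}=O\left(\frac{\amax^2}{\alpha_1^2}\,\eta^2\right)=o(1).
\]
\end{theorem}

Adding a constant to all weights preserves (A1)--(A3), but it can drown the bias in the fluctuations of the random partition. For this reason the theorem is false as printed.

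\begin{proposition}\label{prop:counter}
There are instances satisfying (A1)--(A3) on which, with probability at least $1/2-o(1)$, Community Search misclassifies $\Omega(n)$ nodes for every choice of $\tau$.
\end{proposition}

\begin{remark}
If $np\ge c\log n$ for a constant $c>0$, then $X-\Ex X$ has spectral norm $O(\sqrt{np})$ with probability at least $1-1/n$ \citep[Theorem~5.2]{LR}. Using this in place of matrix Bernstein, one may replace $\log n$ in the definition of $\epsilon$ by any function tending to infinity, with the same proof. This covers $p,q,p-q=\Theta(\log n/n)$ with a bounded number of comparable communities.
\end{remark}

All three results are proved in Appendix~\ref{app}.

\subsection{Comparison}

The proof in \citep{RSS} uses seven lemmas. It perturbs matrix square roots, builds aligned whitening matrices, splits the error of the whitened matrix into five terms, and invokes two $\sin\theta$ theorems. Here the identity \eqref{eq:za} and Lemma~\ref{lem:pert} replace all of those steps.

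The present proof also covers more of the stated range. The original uses the bound $\|\Ex\hat A_1\|_2=O(\amax\sqrt n\,p)$. Since $\|\Ex\hat A_1\|_2\ge q\sqrt{|P_1|}$, this requires $q=O(\amax p)$. For equal communities and $q=\Theta(p)$, it therefore holds only when $k$ is bounded. We do not use this bound. We also estimate the divisor $a$, whose sign determines which side of the threshold is selected.

\section{Conclusion and Discussion}

Once written with pseudoinverses, Community Search is a leading eigenvector computation for a matrix that is nearly diagonal in the basis of community indicators. This gives a short proof of the recovery theorem. It also shows that the individual weights need not concentrate: Theorem~\ref{thm:rate} allows the weights in different communities to overlap, as they do in the experiments of \citep{RSS}. We have not revisited the further results of that paper on exact recovery and labeled nodes.

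\begin{thebibliography}{99}
\bibitem[Abbe et~al.(2020)]{AFWZ}
E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. {\em Annals of Statistics}, 48, 2020. arXiv:1709.09565.

\bibitem[Anandkumar et~al.(2013)]{AGHK}
A.~Anandkumar, R.~Ge, D.~Hsu and S.~Kakade. A tensor spectral approach to learning mixed membership community models. In {\em COLT}, 2013.

\bibitem[Bratteli and Robinson(1975)]{BR}
O.~Bratteli and D.~W. Robinson. Unbounded derivations of $C^*$-algebras. {\em Communications in Mathematical Physics}, 42, 1975.

\bibitem[Eldridge et~al.(2018)]{EBW}
J.~Eldridge, M.~Belkin and Y.~Wang. Unperturbed: spectral analysis beyond Davis--Kahan. In {\em ALT}, 2018. arXiv:1706.06516.

\bibitem[Gr\"ochenig and Klotz(2010)]{GK}
K.~Gr\"ochenig and A.~Klotz. Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices. {\em Constructive Approximation}, 32, 2010. arXiv:0904.0386.

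\bibitem[Hsu and Kakade(2013)]{HK}
D.~Hsu and S.~Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In {\em ITCS}, 2013. arXiv:1206.5766.

\bibitem[Kato(1966)]{Kato}
T.~Kato. {\em Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem[Lei and Rinaldo(2015)]{LR}
J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. {\em Annals of Statistics}, 43, 2015. arXiv:1312.2050.

\bibitem[Mao and Zhang(2023)]{MZ}
X.~Mao and J.~Zhang. On the power of SVD in the stochastic block model. In {\em NeurIPS}, 2023. arXiv:2309.15322.

\bibitem[Ray et~al.(2016)]{RNSS}
A.~Ray, J.~Neeman, S.~Sanghavi and S.~Shakkottai. The search problem in mixture models. arXiv:1610.00843, 2016.

\bibitem[Ray et~al.(2018)]{RSS}
A.~Ray, S.~Sanghavi and S.~Shakkottai. Searching for a single community in a graph. arXiv:1806.07944, 2018.

\bibitem[Tropp(2015)]{Tropp}
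J.~A. Tropp. An introduction to matrix concentration inequalities. {\em Foundations and Trends in Machine Learning}, 8, 2015.
\end{thebibliography}

\appendix
\section{Community Search: Proofs}\label{app}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $A^+$ for the pseudoinverse of $A$.

\subsection{Perturbation Analysis}

Fix a finite probability space whose outcomes all have positive probability. The random vectors in $\mathbb C^n$ form a Hilbert space with norm $(\Ex\|x\|_2^2)^{1/2}$. A random matrix $A$ acts on this space, and its operator norm $\|A\|$ is the largest value taken by $\|A\|_2$. Let $\Pi x$ be $\Ex x$ with the coordinates in $V_1$ set to zero. Thus $\Pi$ is the orthogonal projection onto the nonrandom vectors that vanish on $V_1$. With $[A,\Pi]=A\Pi-\Pi A$, define
\[
\pn A=\|A\|+\frac{\|[A,\Pi]\|}{\sqrt{\amax}} .
\]
We write $O_\Pi(x)$ for a matrix whose norm $\pn\cdot$ is $O(x)$. Call a matrix {\em split} if it is nonrandom and block diagonal with respect to $V_1$ and its complement. A split matrix commutes with $\Pi$, so for it $\pn A=\|A\|_2$.

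\begin{lemma}\label{lem:norm}
We have $\pn{AB}\le\pn A\pn B$ and $\pn{A^*}=\pn A$. If $h$ is a nonrandom unit vector supported on $V_1$, then
\begin{equation}\label{eq:sum}
\big(\Ex|h^TA\one|^2\big)^{1/2}\le\sqrt{\amax n}\;\pn A .
\end{equation}
\end{lemma}
\begin{proof}
The first two statements follow from $[AB,\Pi]=A[B,\Pi]+[A,\Pi]B$ and $[A^*,\Pi]=-[A,\Pi]^*$. For the third, write $A\one=A\one_{V_1}+[A,\Pi]\one+\Pi A\one$. The last term vanishes on $V_1$. The other two have norms at most $\sqrt{\alpha_1n}\,\|A\|$ and $\sqrt n\,\|[A,\Pi]\|$.
\end{proof}

\begin{lemma}[Resolvent estimate]\label{lem:pert}
Let $S$ be a nonrandom real symmetric matrix with $\pn{S^+}\le1/(2r)$, and suppose that the orthogonal projector $N$ onto its kernel is split. Let $\hat S$ be a random real symmetric matrix with $\pn{\hat S-S}\le\theta r$, where $\theta\le1/4$. Then $\hat S$ has exactly $\dim\ker S$ eigenvalues in $(-r,r)$. Let $\hat N$ be the spectral projector for these eigenvalues, and let $\hat S^\dagger=(\hat S(I-\hat N))^+$. Then
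\[
\pn{\hat S^\dagger}\le4/r,\qquad \pn{\hat N-N}\le8\theta .
\]
\end{lemma}
\begin{proof}
The nonzero eigenvalues of $S$ have modulus at least $2r$. Weyl's inequality gives the count and shows that $\pm r$ are not eigenvalues of $\hat S$. For complex $\lambda$ with $|\lambda|=r$, let $R=(S-\lambda I)^{-1}$ and $\hat R=(\hat S-\lambda I)^{-1}$. Then
\[
R=-N/\lambda+\sum_{j\ge0}\lambda^j(S^+)^{j+1},\qquad \hat R-R=-\hat R(\hat S-S)R .
\]
The first identity gives $\pn R\le2/r$, and the second then gives $\pn{\hat R-R}\le2\theta\pn{\hat R}$. Hence $\pn{\hat R}\le4/r$ and $\pn{\hat R-R}\le8\theta/r$.

Now average over the circle $|\lambda|=r$. The averages of $1/(x-\lambda)$ and $-\lambda/(x-\lambda)$ are $1/x$ and $0$ when $|x|>r$, and they are $0$ and $1$ when $|x|<r$. So $\hat S^\dagger$ is the average of $\hat R$, and $\hat N-N$ is the average of $-\lambda(\hat R-R)$.
\end{proof}

\subsection{Concentration}

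\begin{lemma}\label{lem:conc}
Assume the hypotheses of Theorem~\ref{thm:rate}.
\begin{itemize}
\item[(a)] With high probability, uniformly in $i$ and $s$,
\begin{equation}\label{eq:part}
|V_i\cap P_s|=\big(\tfrac14+O(\delta)\big)|V_i|,\qquad \sum_{j\in V_i\cap P_s}w_j=\big(\tfrac14\bar w_i+O(\delta)\big)|V_i| .
\end{equation}
\item[(b)] Let $\mathcal G$ be the event $\|E\|_2\le4\epsilon$, and let $H$ be the subgraph induced on the complement of $V_1$. With high probability, $\mathcal G$ holds and $\Pr(\mathcal G\mid H)\ge1/2$. For each such $H$, on the space of graphs conditioned on $H$ and $\mathcal G$, we have $\pn E\le7\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The indicators of the events $j\in P_s$ have mean $1/4$ and nonpositive covariances, so each left side of \eqref{eq:part} has variance at most $|V_i|$. By Chebyshev's inequality and $k\le1/\amin$, the probability that any of these $8k$ quantities is more than $\delta|V_i|$ from its mean is at most $8/(\delta^2n\amin^2)\le8/\log n$.

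(b) The matrix Bernstein inequality \citep[Theorem~6.1.1]{Tropp} states that if $L$ is a sum of independent centered symmetric $n\times n$ matrices of norm at most $1$, and $\|\Ex L^2\|_2\le v$, then
\[
\Pr(\|L\|_2\ge x)\le2n\exp\Big(-\frac{x^2/2}{v+x/3}\Big).
\]
Take $L=X-\Ex X=E+pI$, $v=np$ and $x=3\epsilon$. Since $p\le\epsilon=\delta\sigma\le np$ for large $n$, we get $\Pr(\mathcal G^c)\le2n^{-5/4}$. By Markov's inequality, $\Pr(\mathcal G\mid H)\ge1/2$ with high probability.

Condition on such an $H$ and on $\mathcal G$. We have $[E,\Pi]=F-F^*$, where $F=(I-\Pi)E\Pi$. Let $y$ be nonrandom and zero on $V_1$. Outside $V_1$ the vector $Ey$ is determined by $H$, so $Fy$ is the restriction of $Ey$ to $V_1$. Given $H$ alone, each coordinate $\sum_{l\notin V_1}E_{jl}y_l$ with $j\in V_1$ has second moment at most $q\|y\|_2^2$. Conditioning on $\mathcal G$ at most doubles this. Hence $\|F\|^2\le2q\alpha_1n$, and $\pn E\le4\epsilon+2\sqrt{2qn}\le7\epsilon$.
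\end{proof}

\subsection{Recovery via Biased Weights}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
It suffices to treat one round. Fix a partition satisfying \eqref{eq:part}, and work on the conditioned space of Lemma~\ref{lem:conc}(b). All estimates below are uniform in this conditioning. Coordinate projections are split, so passing to a block of a matrix does not increase $\pn\cdot$.

Let $Z_s$ be the $n\times k$ matrix whose $i$-th column is the indicator of $V_i\cap P_s$. Then $M_{st}=Z_s\Gamma Z_t^T$, where $\Gamma=(p-q)I+qJ$ and $J$ is the $k\times k$ all-ones matrix. Put $C_t=Z_3(Z_3^TZ_3)^{-1}Z_t^T$. This matrix is split, has norm $O(1)$ by \eqref{eq:part}, and satisfies $M_{s3}C_t=M_{st}$.

\medskip\noindent{\bf Claim 1:} {\em $T_{st}=C_t+O_\Pi(\delta)$ for $s=1,2$ and all $t$.}

We have
\[
M_{s3}^+=(Z_3^+)^T\,\frac{I-cJ}{p-q}\,Z_s^+,\qquad c=\frac{q}{p-q+kq}\le\frac1k,\qquad \|Z_3^+\|_2\|Z_s^+\|_2=O\Big(\frac1{n\amin}\Big).
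\]
Here $\|I-cJ\|_2\le1$. The off-diagonal entries in the first row and column of $cJ$ form a matrix of norm $c\sqrt{k-1}\le k^{-1/2}\le\sqrt{\amax}$, and deleting them makes $M_{s3}^+$ split. Thus $M_{s3}^+$ has norm $O(1/\sigma)$ and lies within $O(\sqrt{\amax}/\sigma)$ of a split matrix. It follows that $M_{s3}^+=O_\Pi(1/\sigma)$.

Apply Lemma~\ref{lem:pert} to $S=M_{s3}+M_{s3}^T$ and $\hat S=X_{s3}+X_{s3}^T$. The matrix $S$ has rank $2k$, its pseudoinverse is $M_{s3}^++(M_{s3}^+)^T$, and $N=I-Z_sZ_s^+-Z_3Z_3^+$ is split. So we may take $r=\Theta(\sigma)$ and $\theta=O(\delta)$. The nonzero eigenvalues of $\hat S$ are plus and minus the nonzero singular values of $X_{s3}$, so exactly $k$ singular values exceed $r$. In particular $D_s$ is invertible. Moreover $X_{s3}^\dagger$ is a block of $\hat S^\dagger$, and $X_{s3}^\dagger X_{s3}$ agrees with $I-\hat N$ on vectors supported on $P_3$. Since $X_{st}=X_{s3}C_t+E_{st}-E_{s3}C_t$ and $NC_t=0$,
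\[
T_{st}=(I-\hat N)C_t+X_{s3}^\dagger(E_{st}-E_{s3}C_t)=C_t+O_\Pi(\delta).
\]

Let $h_i$ be the indicator of $V_i\cap P_3$ scaled to unit length, and put $h=h_1$.

\medskip\noindent{\bf Claim 2:} {\em $gg^T=hh^T+O_\Pi(\eta)$.}

The matrix $\diag(w)$ is split and has norm at most $1$. So Claim~1 gives $K=K_0+O_\Pi(\delta)$, where
\begin{equation}\label{eq:K0}
K_0=C_4\diag(w)C_4^T=\sum_{i=1}^k\nu_ih_ih_i^T,\qquad \nu_i=\frac{\sum_{j\in V_i\cap P_4}w_j}{|V_i\cap P_3|}\ge0 .
\end{equation}
By \eqref{eq:part}, $\nu_i=\bar w_i+O(\delta)$. As $\delta=o(\beta)$, we have $\nu_1\ge\nu_i+\beta/2$ for $i\ne1$, and $KK^T=K_0^2+O_\Pi(\nu_1\delta)$. The split matrix $S=K_0^2-\nu_1^2I$ has kernel spanned by $h$, and its other eigenvalues are at most $-\nu_1\beta/2$. Apply Lemma~\ref{lem:pert} with $\hat S=KK^T-\nu_1^2I$, $r=\nu_1\beta/4$ and $\theta=O(\eta)$. No eigenvalue of $\hat S$ exceeds $\theta r$, so its single eigenvalue in $(-r,r)$ is the largest. Hence $\hat N=gg^T$, which proves the claim.

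\medskip
The output does not depend on the sign of $g$, so assume $h^Tg\ge0$. Claim~2 then gives $\|g-h\|_2=O(\eta)$. Put $m=|V_1\cap P_3|$ and $\rho=(p-q)/p$, and note that
\begin{equation}\label{eq:small}
\delta\le\eta\le\eta\,\amax/\amin=\kappa\eta\rho=o(\rho).
\end{equation}

\noindent{\bf Claim 3:} {\em With high probability, $g^T\one$ and $g^TT_{11}\one$ both equal $(1+o(\rho))\sqrt m$.}

Apply \eqref{eq:sum} to $gg^T-hh^T$ and to $gg^TT_{11}-hh^TC_1$, both of which are $O_\Pi(\eta)$. It shows that
\[
(h^Tg)\,g^T\one-\sqrt m\qquad\text{and}\qquad (h^Tg)\,g^TT_{11}\one-|V_1\cap P_1|/\sqrt m
\]
have root mean square $O(\eta\sqrt{\amax n})$. This is $o(\rho\sqrt m)$ by \eqref{eq:small}. Since $h^Tg=1+O(\eta)$ and $|V_1\cap P_1|=(1+O(\delta))m$, the claim follows from Chebyshev's inequality.

\medskip\noindent{\bf Thresholding:} By \eqref{eq:za}, \eqref{eq:part} and Claim~3,
\[
a=(1+o(\rho))\sqrt{\alpha_1},\qquad \hat\mu=(1+o(\rho))\,X_{13}g/\sqrt m .
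\]
In particular both thresholds equal $(p+q)/2+o(p-q)$. Next,
\begin{equation}\label{eq:Xg}
X_{13}g=q\,(g^T\one)\,\one_{P_1}+(p-q)\sqrt m\,\one_{V_1\cap P_1}+e,\qquad e=(p-q)Z_1Z_3^T(g-h)+E_{13}g .
\end{equation}
Since $\|Z_1Z_3^T\|_2\le\amax n$ and $\|E\|_2\le4\delta\sigma$, we have $\|e\|_2=O((p-q)\amax n\eta)$. Let $\mu_j=p$ for $j\in V_1$ and $\mu_j=q$ otherwise. Using Claim~3 once more, uniformly in $j\in P_1$,
\[
\hat\mu_j=\mu_j+o(p-q)+(1+o(1))\,e_j/\sqrt m .
\]
For large $n$, a misclassified node $j$ therefore has $|e_j|\ge(p-q)\sqrt m/3$. The number of such nodes is at most
\[
\frac{9\|e\|_2^2}{(p-q)^2m}=O\Big(\frac{\amax^2}{\alpha_1^2}\,\eta^2\,|V_1|\Big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By (A1) and (A2), $\gamma_2\le\Delta/4$ with high probability. Condition on such weights and divide them by $2\omega_1$, which does not change the output. They now lie in $[0,1]$, and their community averages have a gap of at least $\beta=\Delta/(4\omega_1)$. By (A4), $\kappa\delta/\beta\to0$, so Theorem~\ref{thm:rate} applies.
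\end{proof}

\begin{remark}\label{rem:dep}
The norm $\pn\cdot$ and the independence of weights and edges serve only to prove Claim~3. With the spectral norm in place of $\pn\cdot$, Claims~1 and~2 are deterministic consequences of \eqref{eq:part} and $\|E\|_2\le4\epsilon$, and they give both sums in Claim~3 up to $O(\eta\sqrt n)$. If $\amax$ is bounded below, for example if $k$ is bounded, this already proves Theorem~\ref{thm:main}, even for weights that depend on the edges. If only $q=O(\amax p)$, it still controls the first term of \eqref{eq:Xg}. Thresholding $z$, suitably signed, at $\sqrt{\alpha_1}(p+q)/2$ then makes $o(|V_1|)$ errors, which is the conclusion that the original argument reaches.
\end{remark}

\begin{proof}[\bf Proof of Proposition~\ref{prop:counter}]
Take two communities of size $n/2$, with $q=1-p=n^{-3}$. Let the weights be $1+1/n$ on $V_1$ and $1$ on $V_2$. Then $\gamma_2=0$, $\kappa\to1$ and $\delta=O(\sqrt{\log n/n})$, so (A1)--(A3) hold.

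With high probability the graph consists of two disjoint cliques and every $V_i\cap P_s$ has $(1/8+o(1))n$ nodes. Then $T_{14}=T_{24}=C_4$. So $K$ equals the matrix $K_0$ in \eqref{eq:K0}, with $\nu_i=\omega_i|V_i\cap P_4|/|V_i\cap P_3|$. By the central limit theorem for multinomial or hypergeometric counts, $\sqrt n(\nu_2-\nu_1)$ has a centered nondegenerate normal limit. Thus $\nu_2>\nu_1$ with probability $1/2+o(1)$. In that case $g=\pm h_2$, and by \eqref{eq:za} the vector $\hat\mu$ is a positive multiple of $\one_{V_2\cap P_1}$. Whatever $\tau$ is, the first round selects $\emptyset$, $V_2\cap P_1$ or $P_1$. Each of these makes at least $(1/8-o(1))n$ errors.
\end{proof}

\end{document}
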